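# Realizable Dynamics for Noise-Perturbed Spectral Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Several spectral representation methods for reinforcement learning add Gaussian noise to the next state and model its log-density with an inner product of learned features. We ask which dynamics such models can fit. We consider next-state laws on $\mathbb R^n$ that vary weakly continuously over a connected set of state-action pairs, and we allow arbitrary encoders of finite width.

At a given noise level, the optimal population contrastive loss can be approached if and only if the perturbed log-density ratios between state-action pairs are quadratic polynomials. For bounded next states, this happens at two levels if and only if the dynamics are deterministic, apart from exogenous noise in orthogonal directions. The trilinear score of FaStR requires, in addition, that these dynamics be linear in finitely many action features. Without boundedness, the optimum can be approached either at every level or at no more than $n^2+2n$ levels. When the conditional means exist and lie in no hyperplane, the first case is exactly that of Gaussian dynamics.

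The obstruction also affects approximation. For an actuator that drops a unit command with probability one half, no width polynomial in $n$ and the inverse accuracy suffices.

## 1 Introduction

Low-rank MDPs give representation learning a precise target. If the transition density is an inner product of finite-dimensional features, then Bellman backups are linear and efficient exploration is possible [Jin et al., 2020, Agarwal et al., 2020]. Practical methods often place the inner product in the logarithm of the density instead. Ren et al. [2022] treated Gaussian dynamics, which have this form. To reach more general dynamics, Diff-SR [Shribak et al., 2024] and CTRL-SR [Gao et al., 2025] perturb the next state with Gaussian noise and fit an inner-product energy at each noise level.

Wu and Li [2026] introduced FaStR, which writes the state-action feature as a Hadamard product of a state factor and an action factor. Their analysis assumes a finite CANDECOMP/PARAFAC (CP) decomposition of the transition density. Their algorithm fits a CP decomposition of the perturbed log-density ratio, and they study empirically which systems suit it. This raises a basic question: for which dynamics does the decomposition that is actually trained exist?

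Inner-product energies are universal as the width grows [Sasaki and Hyvärinen, 2018]. Without perturbation, they describe any exponential family exactly at finite width. We show that Gaussian perturbation removes almost all of this finite-width freedom. A perturbed density extends to an entire function, and finite width prevents its complex zeros from moving with the state and action.

The first three contributions below assume that the kernel is weakly continuous on a connected set of state-action pairs. All results concern population losses and allow arbitrary measurable encoders.

1. **A characterization at one noise level.** Finite width suffices exactly when the perturbed log-density ratios are quadratic (Theorem 3.1). The conditional mean and covariance, when finite, then determine the next-state law. A kernel that also has finite rank, as in a linear MDP, cannot depend on the state or action.
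2. **A classification across noise levels.** For bounded next states, two levels force deterministic dynamics up to orthogonal exogenous noise (Theorem 3.3). In general, $(n+1)^2$ levels force all levels. They then force Gaussian dynamics if the conditional means exist and lie in no hyperplane (Theorem 3.4).
3. **The dynamics of the trilinear score.** For bounded next states, at least two levels, and data equivalent to a product distribution, we identify exactly when FaStR is well specified. The dynamics must be as in Theorem 3.3, with deterministic part $G(s)u(a)$ for finitely many action features $u$ (Corollary 3.5).
4. **A superpolynomial bound for approximation.** Suppose a uniformly random unit action is multiplied by a non-Gaussian gain that is not of one strict sign. For every fixed $k$ and large $n$, width $n^k$ leaves inverse-polylogarithmic contrastive error, at a fixed number of negatives, and constant score-matching error (Theorem 3.6). A Gaussian gain is fitted exactly at width $O(n^2)$.

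## 2 Preliminaries

We call $z=(s,a)$ an *anchor*. Anchors lie in a subset $\mathcal Z$ of a Euclidean space and are drawn from a distribution $\rho$. The next state has law $P_z$ on $\mathbb R^n$. No density or moment is assumed unless stated.

**Assumption 1 (Continuous dynamics).** The set $\mathcal Z$ is connected, the map $z\mapsto P_z$ is weakly continuous, and $\rho$ has full support on $\mathcal Z$.

A *quadratic* is a polynomial of degree at most two. Gaussian laws may be degenerate, so point masses count as Gaussian.

**Perturbed transitions.** The variance-preserving perturbation of $s'$ is $\sqrt{1-\beta}\,s'+\sqrt\beta\,\epsilon$, with $\epsilon$ standard normal. After a rescaling that the encoder can absorb, this is $s'+\sqrt t\,\epsilon$ with $t=\beta/(1-\beta)$. Let $\gamma_t$ be the density of $N(0,tI)$, fix an anchor $z_0$, and set

$$p_{z,t}=P_z*\gamma_t,\qquad \bar p_t=\int p_{z,t}\,d\rho(z),\qquad q_{z,t}=\log p_{z,t}-\log p_{z_0,t}.$$

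**The ranking objective.** Fix $K\ge2$. Draw $z\sim\rho$, a positive $Y_0\sim p_{z,t}$, and independent negatives $Y_1,\dots,Y_{K-1}\sim\bar p_t$. The population loss of a score $f$ at level $t$ is

$$\ell_t(f)=\mathbb E\left[-\log\frac{e^{f(z,Y_0)}}{\sum_{i=0}^{K-1}e^{f(z,Y_i)}}\right].$$

It is minimized by $f_t^*(z,y)=\log(p_{z,t}(y)/\bar p_t(y))$ [Ma and Collins, 2018]. Adding a function of $z$ to a score does not change its loss. We write $\mathcal E_t(f)=\ell_t(f)-\ell_t(f_t^*)$ for the excess risk. CTRL-SR and FaStR average this loss over a finite schedule of levels.

**Score classes.** A *joint score of width $d$* is $f(z,y)=\varphi(z)^\top m(y)$, where $\varphi$ and $m$ are measurable maps into $\mathbb R^d$. It is *trilinear* if $\varphi(s,a)=\phi_s(s)\odot\phi_a(a)$. Scores with a finite Tucker core are also joint scores.

**Definition 1 (Realizable levels).** A level $t>0$ is *realizable* if, for some finite $d$, the infimum of $\mathcal E_t$ over joint scores of width $d$ is zero. The set of realizable levels is denoted by $\mathcal T$.

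The definition imposes no norm bounds and permits different encoders at different levels. Negative results about $\mathcal T$ therefore also apply when features are shared across the schedule.

## 3 Main Results

### 3.1 Exact Realizability

The analysis has three steps. We first characterize a single level. We then compare levels for bounded next states, and finally remove boundedness.

**Step 1: from finite width to quadratic ratios.** The next-state encoder may compute any functions of its input. Apart from one anchor-independent term, an exact score has use only for monomials of degree one and two.

**Theorem 3.1 (One level).** Under Assumption 1, the following are equivalent for each $t>0$:

- (a) $t\in\mathcal T$.
- (b) The vector fields $\nabla_y\log p_{z,t}$, for $z\in\mathcal Z$, span a finite-dimensional space.
- (c) $q_{z,t}$ is a quadratic for every $z$.

When these hold, zero excess risk is attained at width $\binom{n+2}{2}$.

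*Proof.* See Appendix B.3. ∎

The factorized score function of Diff-SR presupposes (b), so the theorem covers that model too. If width $\binom{n+2}{2}$ leaves positive excess risk, then so does every finite width.

**Corollary 3.2 (Consequences of one level).** Suppose Assumption 1 holds and $\mathcal T\neq\emptyset$.

- (i) If $P_z$ and $P_{z'}$ have the same finite mean and covariance, then $P_z=P_{z'}$.
- (ii) If the measures $P_z$ span a finite-dimensional space, then $P_z$ does not depend on $z$.
- (iii) Suppose $s'=\mu(z)+\xi$, where the law of $\xi$ does not depend on $z$. If $\mu$ is continuous and its range lies in no affine hyperplane, then $\xi$ is Gaussian.

*Proof.* See Appendix B.4. ∎

Part (ii) applies to linear MDPs and to the CP-factored MDPs of Wu and Li. Under Assumption 1, the finite-rank model used in their analysis and the model used in training have only constant kernels in common. Their theorems concern an $L_2$ objective and are not contradicted.

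**Step 2: from two levels to deterministic dynamics.** Bounded next states include the compact domains considered by Wu and Li. In this case the classification is complete.

**Theorem 3.3 (Bounded next states).** Suppose Assumption 1 holds and each $P_z$ has bounded support. The following are equivalent:

- (a) $\mathcal T$ contains two distinct levels.
- (b) $\mathcal T=(0,\infty)$.
- (c) There are a subspace $V\subseteq\mathbb R^n$, a continuous map $\mu:\mathcal Z\to V$, and a random vector $\xi\in V^\perp$ with a fixed law, such that $P_z$ is the law of $\mu(z)+\xi$.

*Proof.* See Appendix B.5. ∎

Thus every direction that the state or action influences must be free of noise. The theorem applies in every dimension to the 25-level schedule of FaStR.

**Step 3: from finitely many levels to Gaussian dynamics.** Unbounded laws can be tuned to several prescribed levels. There is a limit to the number of such coincidences. Write $\widehat P_z$ for the characteristic function of $P_z$.

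**Theorem 3.4 (General next states).** Under Assumption 1, either $|\mathcal T|\le n^2+2n$ or $\mathcal T=(0,\infty)$. In the second case:

- (i) There are real vectors $v_z$ and real symmetric matrices $C_z$ such that
$$\widehat P_z(w)=\widehat P_{z_0}(w)\exp\left(i\,v_z^\top w-\tfrac12w^\top C_zw\right)\qquad\text{for all }w\in\mathbb R^n.$$
- (ii) If the means of the $P_z$ exist and lie in no affine hyperplane, then every $P_z$ is Gaussian.

Conversely, if every $P_z$ is Gaussian, then $\mathcal T=(0,\infty)$.

*Proof.* See Appendix B.6. ∎

By (i), the state and action cannot influence any existing cumulant of order three or higher. For a fixed non-Gaussian kernel whose means lie in no hyperplane, only finitely many levels are realizable. Even a single level, drawn from any continuous distribution, is then almost surely unrealizable.

### 3.2 Trilinear Scores

Call a finite schedule *trilinearly realizable* if trilinear scores of one fixed width, with $\phi_s$ and $\phi_a$ shared across levels, can drive its average excess risk to zero. Call $\mu$ *separable* if

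$$\mu(s,a)=G(s)u(a)$$

for some finite $r$ and continuous maps $G:\mathcal S\to\mathbb R^{n\times r}$ and $u:\mathcal A\to\mathbb R^r$. Control-affine systems are the case $u(a)=(1,a)$.

**Corollary 3.5 (Dynamics realized by FaStR).** Suppose Assumption 1 holds, $\mathcal Z=\mathcal S\times\mathcal A$, and $\rho$ is equivalent to the product of its marginals.

- (i) Suppose each $P_z$ has bounded support. A schedule with at least two distinct levels is trilinearly realizable if and only if Theorem 3.3(c) holds with $\mu$ separable.
- (ii) Suppose $s'=\mu(s,a)+\xi$ satisfies the hypotheses on $\mu$ and $\xi$ in Corollary 3.2(iii). A nonempty schedule is trilinearly realizable if and only if $\xi$ is Gaussian and $\mu$ is separable.

In both cases width $nr+1$ suffices, with $\phi_s$ consisting of the entries of $G$ and a constant.

*Proof.* See Appendix B.7. ∎

A change of actuator interface $\sigma:\mathcal A\to\mathcal A$ replaces $u$ by $u\circ\sigma$ and leaves this state encoder exact. This agrees with the transfer experiments of Wu and Li.

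### 3.3 Approximate Realizability

A failure of exact realizability would matter less if moderate width always gave a good approximation. A random actuator gain shows that it does not.

**Theorem 3.6 (Superpolynomial width).** Let $\xi$ be a non-Gaussian real random variable with $\Pr(\xi\ge0)>0$ and $\Pr(\xi\le0)>0$. Let the anchor $a$ be uniform on the unit sphere of $\mathbb R^n$, and let $s'=\xi a$ with $\xi$ independent of $a$. Fix $t>0$ and an integer $k\ge1$.

There are $c>0$ and integers $j,n_0$, depending only on $t$, $k$ and the law of $\xi$, such that the following hold for $n\ge n_0$ and $d\le n^k$.

- (i) Every joint score of width $d$ satisfies $\mathcal E_t(f)\ge c/(K(\log n)^j)$.
- (ii) For all measurable scalar functions $\varphi_l$ and vector fields $\zeta_l$,
$$\mathbb E_a\,\mathbb E_{Y\sim p_{a,t}}\left|\sum_{l=1}^d\varphi_l(a)\zeta_l(Y)-\nabla\log p_{a,t}(Y)\right|^2\ge c.$$

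*Proof.* See Appendix B.8. ∎

Since $k$ is arbitrary, neither objective can reach error $\varepsilon$ at width polynomial in $n$ and $1/\varepsilon$, with $K$ fixed. For Gaussian $\xi$, both errors vanish at width $\binom{n+2}{2}$.

## 4 Examples

**Two levels are needed for bounded states.** Fix $t>0$. For $z\in[0,1]$, let $s'=z\pm1$ with probabilities proportional to $e^{\pm z/t}$. Then

$$p_{z,t}(y)\propto e^{-(y-z)^2/2t}\cosh(y/t).$$

Hence $t\in\mathcal T$, and Theorem 3.3 gives $\mathcal T=\{t\}$.

**Any $n$ levels can be the realizable set.** Fix distinct $t_1,\dots,t_n>0$. Put $\Sigma=\operatorname{diag}(1,\dots,n)$, $S_t=(\Sigma+tI)^{-1}$ and $e=(1,\dots,1)^\top$. Cauchy matrices are invertible, so some $v$ satisfies $e^\top S_{t_l}v=1$ for every $l$. For $z\in[0,1]$, mix the laws $N(zv\pm e,\Sigma)$ with weights proportional to $e^{\pm z}$. Then

$$p_{z,t}(y)\propto \exp\left(-\tfrac12(y-zv)^\top S_t(y-zv)\right)\cosh\left(e^\top S_ty+z(1-e^\top S_tv)\right).$$

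The log-ratios are quadratic exactly when $e^\top S_tv=1$. This equation has at most $n$ roots, so $\mathcal T=\{t_1,\dots,t_n\}$.

**The condition on the means cannot be dropped.** In $\mathbb R^4$, let $R_z$ be the planar rotation by $z\in[0,2\pi]$, and put

$$E=\begin{pmatrix}I_2&0\\0&-I_2\end{pmatrix},\qquad J_z=\begin{pmatrix}0&R_z\\R_z^\top&0\end{pmatrix},\qquad P_z=\frac12\sum_\pm N(0,\,2I\pm E+J_z).$$

The reflections $E$ and $J_z$ anticommute, so $(\pm E+J_z)^2=2I$. With $c_t=(2+t)^2-2$, this gives

$$p_{z,t}(y)\propto\exp\left(\frac{y^\top J_zy-(2+t)|y|^2}{2c_t}\right)\cosh\left(\frac{y^\top Ey}{2c_t}\right).$$

Every level is realizable, although the kernel is nonconstant and non-Gaussian.

**Contact separates joint and trilinear scores.** Let $s'=\max(s+a,0)$, with $(s,a)$ uniform on $[-1,1]^2$. A joint score of width two is exact. For distinct $s\in(-1,1)$, the functions $a\mapsto\max(s+a,0)$ have kinks at distinct points and are linearly independent. By Corollary 3.5(ii), every finite trilinear width leaves positive excess risk.

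**Dropped commands.** Theorem 3.6 applies when $\xi$ is uniform on $\{0,1\}$. In that case

$$p_{a,t}(y)=\tfrac12\gamma_t(y)\left(1+e^{(a^\top y-1/2)/t}\right).$$

A log-sum-exp of two scores of width $n+1$ is therefore exact, while a single score needs superpolynomial width.

## 5 Related Work

**Spectral representations.** The perturbed energy model is formulated by Shribak et al. [2024] and Gao et al. [2025], and surveyed by Dai and Du [2026]. Gaussian dynamics were already known to admit an inner-product energy [Ren et al., 2022]. Our results supply converses. Wu and Li [2026] bound the complexity of the trilinear class and measure its misfit empirically.

**Expressivity of contrastive scores.** Li et al. [2026] bound the approximation error of inner-product scores under spectral decay. Stuart and Wolf [2026] exhibit a rank obstruction for contrastive models of small width. We characterize the perturbed kernels for which some finite width suffices.

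**Characterizations of distributions.** Dynkin [1951] and Ferguson [1962] classified one-dimensional location families that are exponential families. These are the closest classical relatives of Corollary 3.2(iii). Using entire functions to characterize the Gaussian law goes back to Cramér [1936] and Marcinkiewicz [1939]. We follow that tradition, but assume no location structure and allow the entire functions to have zeros.

**Linear approximation of ridge functions.** The dimension count in Theorem 3.6 follows lower bounds for kernel and random-feature methods [Yehudai and Shamir, 2019, Kamath et al., 2020, Ghorbani et al., 2021]. The ranking loss grows only linearly in large score errors, so we need an $L^1$ version. We obtain it from truncation and the hypercontractive level inequality [O'Donnell, 2014].

## 6 Discussion and Conclusion

Gaussian perturbation is usually presented as an aid to optimization. Combined with an inner-product energy, it is also a strong modeling assumption. For continuous dynamics with bounded next states, two noise levels exclude all randomness in the directions that the state or action influences. Factoring the feature adds the requirement of a separable mean map. The example of dropped commands suggests that placing a nonlinearity after the inner product can be far more effective than adding width.

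## A Limitations

The results concern the fit of the transition model. They give no lower bound on regret, since a misspecified score can still provide useful features to a nonlinear critic.

Connectedness is needed: any finite family of laws is realized by one-hot features. For piecewise continuous dynamics, the results apply separately to each connected open region of continuity.

For unbounded laws whose means lie in a hyperplane, Theorem 3.4(i) is a necessary condition and not a full classification. The largest possible finite size of $\mathcal T$ lies between $n$ and $n^2+2n$, and we do not determine it. Theorem 3.6 treats a specific family of dynamics, and its constants depend on $k$.

## B Proof Details

### B.1 Notation, Conventions, and Standard Results

For any probability measure $P$, the density $p=P*\gamma_t$ is positive, real analytic in $(t,y)$, and has bounded spatial derivatives for fixed $t$. It extends to an entire function on $\mathbb C^n$. For real $x,y$ and a constant $C=C(P,t)$,

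$$|p(x+iy)|\le(2\pi t)^{-n/2}e^{|y|^2/2t},\qquad -C(1+|x|^2)\le\log p(x)\le C.\tag{1}$$

The lower bound follows by restricting the convolution to a ball of positive $P$-measure.

We will use the following consequence twice:

$$\text{if }\log(P*\gamma_t)\text{ is a polynomial, then }P\text{ is Gaussian.}\tag{2}$$

Indeed, (1) makes the polynomial quadratic, so $P*\gamma_t$ is Gaussian. Dividing characteristic functions gives $\widehat P(w)=\exp(iv^\top w-w^\top\Sigma w/2)$. Boundedness of $\widehat P$ forces $\Sigma\succeq0$.

We also use four standard results.

- **Hadamard factorization.** If two nonzero entire functions on $\mathbb C$ of order at most two have the same zeros with multiplicity, their ratio is the exponential of a quadratic.
- **Analytic zero sets** [van den Dries and Miller, 1996]. If $\Phi$ is real analytic near a closed cube, its zero set in the cube has finitely many connected components. Any two points of a component are joined within it by a continuous path that is $C^1$ outside finitely many points.
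- **Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **Gaussian hypercontractivity** [Nelson, 1973]. If $Q$ is a combination of Hermite polynomials of total degree $j$ and $r\ge2$, then $\|Q\|_r\le(r-1)^{j/2}\|Q\|_2$ under the standard Gaussian measure.

**Proof architecture.** Appendix B.2 converts small excess risk into a rank constraint. Appendix B.3 uses that constraint to fix the complex zeros. Appendices B.4–B.7 derive the classifications. Appendix B.8 needs only Lemma B.1 and the facts above.

### B.2 From Excess Risk to Finite Rank

Write $\Delta f(z;y,y')=f(z,y)-f(z,y')$ and $\kappa(u)=e^{-|u|}+|u|-1$. The function $\kappa$ is even, convex, and positive away from zero. It satisfies $\kappa(u)\ge u^2/3$ for $|u|\le1$.

**Lemma B.1.** With $w_z=\min(p_{z,t},\bar p_t)$, every measurable score satisfies

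$$\mathcal E_t(f)\ge\frac1{2K}\int\!\!\iint w_z(y)w_z(y')\,\kappa\big(\Delta(f-f_t^*)(z;y,y')\big)\,dy\,dy'\,d\rho(z).$$

*Proof.* Place the positive at a uniformly random index $J$. The posterior of $J$ is $\pi=\operatorname{softmax}(f_t^*(z,Y_i))_i$. The model predicts $\hat\pi=\operatorname{softmax}(f(z,Y_i))_i$, so $\mathcal E_t(f)=\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)$.

Let $\mathrm{kl}$ be the divergence between these distributions conditioned on $\{0,1\}$. The chain rule gives $\mathrm{KL}(\pi\|\hat\pi)\ge(\pi_0+\pi_1)\mathrm{kl}$. The quantity $\mathrm{kl}$ depends only on $(z,Y_0,Y_1)$. With $A=p_{z,t}(y)\bar p_t(y')$ and $B=\bar p_t(y)p_{z,t}(y')$, we obtain

$$\mathcal E_t(f)\ge\mathbb E\big[\mathbf 1\{J\le1\}\,\mathrm{kl}\big]=\frac1K\int\!\!\iint(A+B)\,\mathrm{kl}\;dy\,dy'\,d\rho.$$

Put $b(x)=\log(1+e^x)$, $x=\log(A/B)$ and $u=\Delta(f-f_t^*)$. Then $\mathrm{kl}=b(x+u)-b(x)-b'(x)u$. As in Bach [2010], the bound $|b'''|\le b''$ gives $b''(x+v)\ge b''(x)e^{-|v|}$. Integrating twice yields $\mathrm{kl}\ge b''(x)\kappa(u)$. Finally,

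$$(A+B)b''(x)=\frac{AB}{A+B}\ge\tfrac12\min(A,B)\ge\tfrac12w_z(y)w_z(y').\qquad∎$$

**Lemma B.2.** Suppose Assumption 1 holds and joint scores $f_i$ of width $d$ satisfy $\mathcal E_t(f_i)\to0$. Then the functions $\Delta f_t^*(z;\cdot,\cdot)$, indexed by $z$, span at most $d$ dimensions.

Suppose also that the scores are trilinear, $\mathcal Z=\mathcal S\times\mathcal A$, and $\rho$ is equivalent to the product of its marginals. Then the functions $(a,y,y')\mapsto\Delta f_t^*((s,a);y,y')$, indexed by $s$, span at most $d$ dimensions.

*Proof.* The weights in Lemma B.1 are positive. Along a subsequence, therefore, $\Delta f_i\to\Delta f_t^*$ almost everywhere for the product of $\rho$ and Lebesgue measure.

Every matrix $[\Delta f_i(z_k;y_l,y_l')]_{k,l\le d+1}$ is singular. The corresponding determinant for $f_t^*$ thus vanishes for almost every choice of points. It is continuous and the measures have full support, so it vanishes everywhere. This is the claimed dimension bound.

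For the second statement, use the same argument with rows indexed by $s_k$ and columns by $(a_l,y_l,y_l')$. ∎

### B.3 Proof of Theorem 3.1

**(a) implies (b).** Up to a constant in $y$, we have $\log p_{z,t}(y)=\log\bar p_t(y)+\Delta f_t^*(z;y,0)$. Apply Lemma B.2 and differentiate.

**(b) implies (c).** Fix $x\in\mathbb R^n$ and a real unit vector $e$. For $w\in\mathbb C$, define

$$F_z(w)=p_{z,t}(x+we).$$

By (1), these entire functions have order at most two and are locally bounded uniformly in $z$. Weak continuity makes $F_z(w)$ continuous in $z$ for each $w$. By Vitali's theorem, $z\mapsto F_z$ is continuous for locally uniform convergence.

Choose anchors $z_1,\dots,z_r$ whose vector fields span the space in (b). For every $z$ there are coefficients $c_l(z)$ such that

$$\frac{F_z'}{F_z}=\sum_{l=1}^r c_l(z)\frac{F_{z_l}'}{F_{z_l}}.$$

This holds on the real line, and hence as an identity of meromorphic functions. Every zero of $F_z$ is a pole of the left side. It must therefore belong to the locally finite set $\Gamma$ of zeros of $F_{z_1}\cdots F_{z_r}$, which does not depend on $z$.

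Fix a point of $\Gamma$ and a closed disc centered there containing no other point of $\Gamma$. No $F_z$ vanishes on the boundary circle. The multiplicity of the point as a zero of $F_z$ is

$$\frac1{2\pi i}\oint\frac{F_z'(w)}{F_z(w)}\,dw.$$

This is a continuous integer-valued function of $z$. It is constant because $\mathcal Z$ is connected.

Thus $F_z$ and $F_{z_0}$ have the same zeros with multiplicity. By Hadamard factorization, $q_{z,t}(x+we)$ is a quadratic in real $w$. Since $x$ and $e$ are arbitrary, all third directional derivatives of $q_{z,t}$ vanish. Polarization gives $\nabla^3q_{z,t}=0$.

**(c) implies (a).** Write $f_t^*=\log(p_{z_0,t}/\bar p_t)+q_{z,t}$ and discard the constant term of $q_{z,t}$. Use one feature for $\log(p_{z_0,t}/\bar p_t)$ and one for each of the $n(n+3)/2$ nonconstant monomials. The coefficients are continuous in $z$, because finitely many values determine a quadratic linearly. The total width is $\binom{n+2}{2}$. ∎

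### B.4 Proof of Corollary 3.2

Fix $t\in\mathcal T$.

**Part (i).** The densities $p_{z,t}$ and $p_{z',t}$ have equal moments through order two, and their log-ratio is quadratic. Hence

$$\int(p_{z,t}-p_{z',t})\log\frac{p_{z,t}}{p_{z',t}}=0.$$

The integrand is nonnegative, so the densities agree. Gaussian convolution is injective, which gives $P_z=P_{z'}$.

**Part (ii).** Exponentials of real polynomials with pairwise nonconstant differences are linearly independent. To see this, restrict a proposed finite relation to a line on which all the differences remain nonconstant. One term then dominates the others at $+\infty$.

The densities $p_{z,t}=p_{z_0,t}e^{q_{z,t}}$ span a finite-dimensional space. Distinct densities have a nonconstant log-ratio, so only finitely many distinct densities occur. By continuity and connectedness there is only one. Injectivity of Gaussian convolution finishes the proof.

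**Part (iii).** Let $p$ be the density of $\xi+\sqrt t\,\epsilon$, and put $T=\nabla^3\log p$. Theorem 3.1 gives $T(y-\mu(z))=T(y-\mu(z_0))$ for all $y$.

The periods of $T$ form a closed subgroup of $\mathbb R^n$, whose identity component is a linear subspace. That component contains the connected set $\{\mu(z)-\mu(z_0)\}$, which spans $\mathbb R^n$. Thus $T$ is constant and $\log p$ is a polynomial. Apply (2). ∎

### B.5 Proof of Theorem 3.3

Suppose (c) holds. Since $\mu(z)$ is orthogonal to $\xi$,

$$p_{z,t}(y)=\exp\left(\frac{\mu(z)^\top y}{t}-\frac{|\mu(z)|^2}{2t}\right)\mathbb E\,\gamma_t(y-\xi).\tag{3}$$

This proves (b), which implies (a).

For the remaining implication, fix $t\in\mathcal T$ and define

$$\Lambda_z(w)=\int e^{w^\top x-|x|^2/2t}\,dP_z(x)=\frac{p_{z,t}(tw)}{\gamma_t(tw)}.$$

By Theorem 3.1, $\log\Lambda_z-\log\Lambda_{z_0}$ is quadratic. Bounded support makes it $O(1+|w|)$, so it equals $v^\top w+c$ for some $v$ and $c$.

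By uniqueness of Laplace transforms, the measure $e^{-|x|^2/2t}P_z(dx)$ is a multiple of the translate by $v$ of $e^{-|x|^2/2t}P_{z_0}(dx)$. Equivalently,

$$P_z=\operatorname{Law}(v+X),\qquad\text{where }X\text{ has law proportional to }e^{v^\top x/t}P_{z_0}(dx).\tag{4}$$

In particular, $\operatorname{supp}P_z=v+\operatorname{supp}P_{z_0}$. A nonempty compact set is invariant under no nonzero translation. Hence $v=v_z$ is the same at every realizable level.

Apply (4) at two distinct levels $t$ and $t'$. The two tilted laws agree, so $(1/t-1/t')v_z^\top x$ is constant $P_{z_0}$-almost surely.

Let $V$ be the span of the $v_z$, and let $X_0\sim P_{z_0}$. The projection of $X_0$ onto $V$ is almost surely a constant $x_0$, and all tilts in (4) are trivial. Take $\mu(z)=x_0+v_z$ and $\xi=X_0-x_0$. The projection of $P_z$ onto $V$ is the point mass at $\mu(z)$, so $\mu$ is continuous. ∎

### B.6 Proof of Theorem 3.4

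For Gaussian kernels, every $\log p_{z,t}$ is quadratic, which proves the converse. We prove the other statements in four steps.

**Step 1: an analytic family containing the kernel.** Suppose $\mathcal T$ contains $t_1<\dots<t_M$, where $M=(n+1)^2$. Put $\tau_l=t_l-t_1$ and fix an anchor $z_*$.

Let $Q_\theta$ be the quadratic with zero constant term and coefficient vector $\theta\in\mathbb R^{n(n+3)/2}$. Define

$$F_\theta=p_{z_*,t_1}e^{Q_\theta}.$$

Choose a closed cube $\mathcal C$ centered at zero so small that $|Q_\theta(x)|\le(1+|x|^2)/(8t_M)$ for $\theta$ in a complex neighborhood of $\mathcal C$. Then $F_\theta$, its derivatives, and their products with polynomials are all $O(e^{|x|^2/4t_M})$.

For $0\le\tau\le t_M$, let $H_\tau$ denote convolution with $\gamma_\tau$, with $H_0$ the identity. The growth bound permits differentiation under the integral and integration by parts. It also makes $H_\tau$ injective on these functions, by uniqueness of Laplace transforms. The function $H_\tau F_\theta(y)$ is positive and real analytic in $(\theta,y)$. Set

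$$T_\tau(\theta)=\nabla_y^3\log H_\tau F_\theta,\qquad \mathcal V=\{\theta\in\mathcal C:T_{\tau_l}(\theta)=T_{\tau_l}(0)\text{ for all }l\}.$$

By analyticity in $y$, the set $\mathcal V$ is the zero set in $\mathcal C$ of the analytic function

$$\theta\mapsto\sum_{l=1}^M\int_{|y|\le1}|T_{\tau_l}(\theta)-T_{\tau_l}(0)|^2\,dy.$$

It has finitely many components, so the component $\mathcal V_0$ containing zero is relatively open.

By Theorem 3.1, $p_{z,t_1}$ is proportional to $F_{\theta(z)}$, where $\theta(z)$ is continuous and $\theta(z_*)=0$. Hence $p_{z,t_1+\tau}$ is proportional to $H_\tau F_{\theta(z)}$. Each $t_l$ is realizable, so $\theta(z)\in\mathcal V_0$ for all $z$ near $z_*$.

**Step 2: interpolation in the noise level.** Take a piecewise $C^1$ path $\theta(r)$ in $\mathcal V_0$. At a point where it is $C^1$, write $F=F_{\theta(r)}$ and $Q=Q_{\theta'(r)}$. Call $\tau\in[0,t_M]$ *good* if

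$$\partial_r\log H_\tau F_{\theta(r)}=\frac{H_\tau(QF)}{H_\tau F}$$

is a quadratic in $y$. This is equivalent to $\partial_rT_\tau(\theta(r))=0$, so each $\tau_l$ is good.

The operators $L_i=x_i-\tau\partial_i$ commute. Integration by parts gives $y_iH_\tau F=H_\tau(L_iF)$, and iteration gives

$$y^\alpha H_\tau F=H_\tau(L^\alpha F).$$

Since $H_\tau F>0$, the functions $L^\alpha F$ with $|\alpha|\le2$ are linearly independent. By injectivity of $H_\tau$, the value $\tau$ is good exactly when $QF$ lies in their span. Equivalently, every square determinant formed by evaluating the functions

$$QF,\qquad (L^\alpha F)_{|\alpha|\le2}$$

at $\binom{n+2}{2}+1$ points vanishes.

Each such determinant is a polynomial in $\tau$ of degree at most

$$\sum_{|\alpha|\le2}|\alpha|=n+n(n+1)=M-1.$$

It has the $M$ roots $\tau_1,\dots,\tau_M$, so it vanishes identically. Every $\tau\in[0,t_M]$ is therefore good, and $T_\tau$ is constant on $\mathcal V_0$.

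It follows that $z\mapsto\nabla^3\log p_{z,t}$ is constant near $z_*$ for every $t\in[t_1,t_M]$. Since $z_*$ was arbitrary and $\mathcal Z$ is connected, $\nabla^3q_{z,t}=0$ on this interval for all $z$. Analyticity in $t$ extends the identity to all $t>0$. This proves the dichotomy.

**Step 3: the limit of large noise.** Assume $\mathcal T=(0,\infty)$. The identity $p_{z,t}=e^{q_{z,t}}p_{z_0,t}$ extends to $\mathbb C^n$. Evaluate it at $itw$, for real $w$, and cancel $\gamma_t(itw)$. This gives

$$\chi_{z,t}(w)=e^{q_{z,t}(itw)}\chi_{z_0,t}(w),\qquad \chi_{z,t}(w)=\int e^{iw^\top x-|x|^2/2t}\,dP_z(x).\tag{5}$$

For fixed $z$, we have $\chi_{z,t}\to\widehat P_z$ uniformly as $t\to\infty$. On a small ball about zero, both $\chi_{z,t}$ and $\chi_{z_0,t}$ are within $1/2$ of one for large $t$. On that ball, $q_{z,t}(itw)$ equals the difference of their principal logarithms, because both expressions are continuous and real at zero.

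These quadratics therefore converge on a ball, so their coefficients converge:

$$q_{z,t}(0)\to0,\qquad t\nabla q_{z,t}(0)\to v_z,\qquad t^2\nabla^2q_{z,t}\to C_z.\tag{6}$$

Passing to the limit in (5) proves (i). When the means exist, differentiating (i) at zero shows that $v_z$ is the mean of $P_z$ minus the mean of $P_{z_0}$.

**Step 4: spanning means force a Gaussian law.** Choose $z_1,\dots,z_n$ so that the $v_{z_i}$ form a basis. By (6), we may fix $t$ so large that the fields $X_i=\nabla q_{z_i,t}$ are linearly independent at $y=0$. Each $X_i$ is affine with a symmetric linear part.

Put $U=\log p_{z_0,t}$. Both $U$ and $U+q_{z_i,t}$ solve the logarithmic heat equation

$$\partial_tU=\tfrac12\operatorname{tr}\nabla^2U+\tfrac12|\nabla U|^2.$$

Subtracting the two equations gives

$$X_i\cdot\nabla U=\partial_tq_{z_i,t}-\tfrac12\operatorname{tr}\nabla^2q_{z_i,t}-\tfrac12|X_i|^2=:R_i,\tag{7}$$

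and $R_i$ is a polynomial. By Cramer's rule, $\nabla U$ is rational. Write $\nabla U=W/D$, where the real polynomials $D,W_1,\dots,W_n$ have no common nonconstant factor. They then have none over $\mathbb C$ either.

The polynomial $D$ has no real zero. Otherwise, some irreducible complex factor $D_1$ would vanish at a real point. Near that point $\nabla U$ is holomorphic, so $W=D\nabla U$ would vanish on a nonempty open piece of the hypersurface $\{D_1=0\}$. Then $D_1$ would divide every $W_l$, a contradiction.

Fix one of the fields, $X=Ay+b$, with right side $R$ in (7), and write $\partial_X=X\cdot\nabla$. Differentiating (7) gives $\partial_X\nabla U+A\nabla U=\nabla R$. Clearing denominators yields

$$W\,\partial_XD=D\,(\partial_XW+AW-D\nabla R).$$

By unique factorization, $D$ divides $\partial_XD$. Since $\partial_X$ does not increase degree, $\partial_XD=\lambda D$ for a constant $\lambda$.

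Because $A$ is symmetric, we can write $b=-Ay_0+v$ with $Av=0$. Then $X(y_0+rv)=v$ for all real $r$. The nonzero polynomial $h(r)=D(y_0+rv)$ therefore satisfies $h'=\lambda h$, which forces $\lambda=0$.

Thus $X_i\cdot\nabla D=0$ for every $i$. The fields are independent near zero, so $D$ is constant and $U$ is a polynomial. By (2), $P_{z_0}$ is Gaussian. Part (i) then shows that every $P_z$ is Gaussian. ∎

### B.7 Proof of Corollary 3.5

A trilinearly realizable schedule is contained in $\mathcal T$. Theorem 3.3 and Corollary 3.2(iii) therefore give the stated conditions on the noise. Under either condition,

$$f_t^*((s,a),y)=\mu(s,a)^\top S_ty+b_t(y)+c_t(s,a)\tag{8}$$

for some functions $b_t,c_t$ and an invertible matrix $S_t$. In case (i), equation (3) gives $S_t=I/t$. In case (ii), $S_t=(\operatorname{Cov}\xi+tI)^{-1}$.

By (8) and the second part of Lemma B.2, the functions $\mu(s,\cdot)$ span a finite-dimensional space. Choose a basis among them and write

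$$\mu(s,a)=\sum_l\alpha_l(s)\mu(s_l,a).$$

Each $\alpha_l$ is a linear combination of finitely many coordinates of point evaluations of $\mu(s,\cdot)$, so it is continuous. Stacking the vectors $\mu(s_l,a)$ into $u(a)$ proves separability.

Conversely, suppose $\mu=G(s)u(a)$. By (8), the score

$$\sum_{i=1}^n\sum_{l=1}^rG_{il}(s)\,u_l(a)\,(S_ty)_i+b_t(y)$$

has zero excess risk. It is trilinear of width $nr+1$, and its state and action factors do not depend on $t$. ∎

### B.8 Proof of Theorem 3.6

**Lemma B.3.** Let $h_a$, indexed by the unit sphere of $\mathbb R^n$, be vectors in a Hilbert space with $\langle h_a,h_b\rangle=(a^\top b)^j$. Suppose a subspace of dimension $d'$ is within distance $1/2$ of $h_a$ for a set of $a$ of probability at least $1/2$. Then

$$d'\ge\frac{9\,n^j}{64\,(2j-1)!!}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace, and let $S=\mathbb E[h_a\otimes h_a]$. The $h_a$ are unit vectors, so

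$$\tfrac38\le\mathbb E\|\Pi h_a\|^2=\operatorname{tr}(\Pi S)\le\sqrt{d'}\,\|S\|_{\mathrm{HS}}.$$

For independent uniform $a$ and $b$, we have $\|S\|_{\mathrm{HS}}^2=\mathbb E(a^\top b)^{2j}\le(2j-1)!!/n^j$. ∎

**The target function.** By rescaling $\xi$, assume $t=1$. Write $\gamma=\gamma_1$ and take all $L^p$ norms with respect to $\gamma$. Then

$$p_{a,1}(y)=\gamma(y)e^{g(a^\top y)},\qquad g(u)=\log\mathbb E\,e^{\xi u-\xi^2/2}.$$

Define

$$c_0=\min\left\{\mathbb E[e^{-\xi^2/2};\xi\ge0],\ \mathbb E[e^{-\xi^2/2};\xi\le0]\right\}>0.$$

We have $\log c_0\le g(u)\le u^2/2$. In particular, both $p_{a,1}$ and $\bar p_1$ are at least $c_0\gamma$.

Since $\xi$ is not Gaussian, (2) shows that $g$ is not a polynomial. Its expansion in the orthonormal Hermite polynomials $\mathsf h_l$ therefore has infinitely many nonzero coefficients. Fix $j>k$ with coefficient $\hat g_j\ne0$.

Put $g_a(y)=g(a^\top y)$, and let $\Pi_j$ project onto Hermite degree $j$. Then

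$$\Pi_jg_a=\hat g_j\,\mathsf h_j(a^\top\cdot),\qquad \langle\mathsf h_j(a^\top\cdot),\mathsf h_j(b^\top\cdot)\rangle=(a^\top b)^j.\tag{9}$$

**Part (i).** Put $\delta=c_1(\log n)^{-j/2}$, where $c_1\in(0,1)$ is chosen below and $n\ge3$. Suppose that $\mathcal E_1(f)<c_0^2\delta^2/(12K)$.

Write $e_a=f(a,\cdot)-f_1^*(a,\cdot)$, and let $Y,Y'$ be independent standard normal vectors. By Lemma B.1 and Markov's inequality, at least half of the anchors satisfy

$$\mathbb E\,\kappa\big(e_a(Y)-e_a(Y')\big)<\delta^2/3.$$

For these anchors, Jensen's inequality gives $\mathbb E|e_a(Y)-e_a(Y')|<\delta$. Hence $e_a$ is within $\delta$ of a constant in $L^1$.

Let $\mathcal F$ consist of the integrable functions in the span of $m_1,\dots,m_d$, $\log(\bar p_1/\gamma)$ and $1$. Its dimension $d'$ is at most $n^k+2$. Since $e_a=f(a,\cdot)+\log(\bar p_1/\gamma)-g_a$, each of these anchors has some $F_a\in\mathcal F$ with

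$$\|F_a-g_a\|_1\le\delta.$$

We next truncate the whole space on one set. Let $\Psi$ be the sum of the absolute values of an Auerbach basis of $\mathcal F\subset L^1$. Then $\|\Psi\|_1=d'$, and $|F|\le\|F\|_1\Psi$ almost everywhere for every $F\in\mathcal F$.

The set $B=\{\Psi\le d'/\delta^2\}$ has complement of Gaussian measure at most $\delta^2$. Thus $r_a=\mathbf 1_BF_a-g_a$ satisfies

$$\|r_a\|_1\le\delta+\delta\|g\|_2\le C\delta,\qquad \|r_a\|_2\le(1+\|g\|_1)\frac{d'}{\delta^2}+\|g\|_2\le\frac{Cd'}{\delta^2},$$

where $C$ depends only on $g$.

Take $p=1+1/\log n$ and $\vartheta=2(1-1/p)\le2/\log n$. For large $n$ we have $d'/\delta^3\le n^{k+1}$. Interpolation between $L^1$ and $L^2$ gives

$$\|r_a\|_p\le C\delta\,(d'/\delta^3)^{\vartheta}\le Ce^{2k+2}\delta.$$

The conjugate exponent of $p$ is $1+\log n$. Apply Hölder's inequality and hypercontractivity to $\|\Pi_jr_a\|_2^2=\langle\Pi_jr_a,r_a\rangle$ to obtain

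$$\|\Pi_jr_a\|_2\le(\log n)^{j/2}\|r_a\|_p\le Ce^{2k+2}c_1.$$

Choose $c_1$ so that the right side is at most $|\hat g_j|/2$. By (9), the subspace $\Pi_j(\mathbf 1_B\mathcal F)$ is then within $1/2$ of $\mathsf h_j(a^\top\cdot)$ for at least half of the anchors. Its dimension is at most $n^k+2$. Since $j>k$, this contradicts Lemma B.3 for large $n$. Therefore

$$\mathcal E_1(f)\ge\frac{c_0^2c_1^2}{12K(\log n)^j}.$$

**Part (ii).** The function $g$ is convex and lies between a constant and $u^2/2$, so $|g'(u)|=O(1+|u|)$. We have $\nabla\log p_{a,1}=-y+\nabla g_a$. The component of $\nabla g_a$ of Hermite degree $j-1$ is

$$\sqrt j\,\hat g_j\,h_a,\qquad h_a(y)=\mathsf h_{j-1}(a^\top y)\,a.$$

In $L^2(\gamma;\mathbb R^n)$, these fields satisfy $\langle h_a,h_b\rangle=(a^\top b)^j$.

Suppose the error in (ii) is less than $c_0j\hat g_j^2/8$. We use $p_{a,1}\ge c_0\gamma$ and Markov's inequality. For at least half of the anchors, $\nabla g_a$ is within $\sqrt j\,|\hat g_j|/2$ of a square-integrable field in the span of $\zeta_1,\dots,\zeta_d$ and $y$.

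Projecting onto degree $j-1$ gives a subspace of dimension at most $n^k+1$ within $1/2$ of these $h_a$. This again contradicts Lemma B.3 for large $n$. ∎
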